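# Sharp Matrix–Vector Lower Bounds for Nonconvex Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with the design matrix are needed to find an $\epsilon$-stationary point of least squares with a folded-concave penalty, such as SCAD or MCP. If the loss has curvature at most $L$, the penalty has concavity $\gamma$, and the initial gap is $\Delta$, accelerated proximal methods use $O(\sqrt{L\gamma}\,\Delta\epsilon^{-2})$ products. This guarantee ignores that the loss is quadratic and that the penalty is known and separable. We show that this structure does not help. For every fixed folded-concave penalty, every $L$ above a constant multiple of $\gamma$, and all small $\epsilon$, randomized methods need $\Omega(\sqrt{L\gamma}\,\Delta\epsilon^{-2})$ products. The constant is absolute, the dimension is polynomial, and batching the products does not reduce the number of rounds. The hard instance is a *masked chain*: a sequence of sparse signals under Gaussian noise that obscures the oracle's answers but barely affects the stationary points.

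## 1 Introduction

Least squares with a nonconvex penalty is a standard tool for variable selection. For a design matrix $X$, a response $y$ and a scalar penalty $\rho$, the objective is
$$
F(\beta)=\tfrac12\|X\beta-y\|^2+\sum_{i=1}^d\rho(\beta_i).
$$
The best-known penalties are SCAD [1] and MCP [2]. Both have a kink at zero, which produces sparsity, and are concave on either side, which reduces bias. Global minimization is strongly NP-hard [3], so solvers look for a point with $\operatorname{dist}(0,\partial F(\beta))\le\epsilon$. Gradient-based solvers access the design only by multiplying with $X$ and $X^\top$, and we count these products.

**Table 1.** Dimension-free query complexity of finding an $\epsilon$-stationary point. Here $\gamma$ bounds the negative curvature.

| | Lipschitz gradient and third derivative | Quadratic plus a convex term | Least squares with a fixed folded-concave penalty |
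|---|---|---|---|
| Upper bound | $\epsilon^{-5/3}\log(1/\epsilon)$ [4] | $\sqrt{L\gamma}\,\Delta\epsilon^{-2}$ [5] | $\sqrt{L\gamma}\,\Delta\epsilon^{-2}$ [5] |
| Lower bound | $\epsilon^{-5/3}$ [6, 7] | $\epsilon^{-2}$, deterministic [8] | none matching |
| **Our result** | – | $\sqrt{L\gamma}\,\Delta\epsilon^{-2}$, randomized (Remark 5.4) | $\sqrt{L\gamma}\,\Delta\epsilon^{-2}$, randomized (Theorem 5.1) |

Let $\|X\|^2\le L$, let $\gamma=\sup(-\rho'')$, and let $\Delta$ bound the gap at the starting point. Proximal gradient descent needs $O(L\Delta\epsilon^{-2})$ products. The accelerated proximal point method of Kong, Melo and Monteiro [5] improves the leading term to $O(\sqrt{L\gamma}\,\Delta\epsilon^{-2})$.

There are reasons to hope for more. If the concavity is removed, as in the lasso, the same method needs only $\widetilde O(\sqrt{L\Delta}/\epsilon)$ products. If the penalty is smooth instead of kinked, $\widetilde O(\epsilon^{-5/3})$ products suffice [4]. Moreover, all the nonconvexity of $F$ lies in one scalar function that the solver knows in advance.

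Existing lower bounds do not decide the matter. The classical instances [9, 10, 11] are designed nonquadratic functions, and they are made hard for general algorithms by hiding their nonlinearity in an unknown basis. The closest result is the recent theorem [8] that deterministic first-order methods need $\Omega(\epsilon^{-2})$ queries on composite problems, even when the smooth part is quadratic. It does not concern regression with a prescribed penalty, and it does not cover randomized methods. We therefore ask:

> *How many matrix–vector products does it take to find an $\epsilon$-stationary point of SCAD- or MCP-penalized least squares?*

We settle this question up to an absolute constant.

- We prove the lower bound $\Omega(\sqrt{L\gamma}\,\Delta\epsilon^{-2})$ for randomized methods, separately for every folded-concave penalty. It matches the upper bound in all four parameters (Table 1). The dimension-free complexity thus depends on the penalty only through $\gamma$.
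- We construct a quadratic program whose constraints are public and whose solution can only be discovered sequentially. Sparse signals masked by Gaussian noise force $\Omega(\gamma\Delta/\epsilon^2)$ phases. Randomly rotated paths make each phase last $\Omega(\sqrt{L/\gamma})$ queries. We then embed the program in penalized least squares, using the kink for the constraints and the concavity for the negative curvature.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, applied coordinatewise to vectors. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences. "Large" means larger than an absolute constant.

## 2 Related Work

**Folded-concave regression.** Under restricted strong convexity, stationary points of folded-concave objectives are statistically accurate, and gradient or path-following methods converge geometrically [12, 13]. Those results require the restricted curvature of the loss to dominate the concavity of the penalty. We study the cost when it does not.

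**Lower bounds for stationary points.** Carmon, Duchi, Hinder and Sidford [9, 10] developed the chain method for smooth nonconvex functions. Zhou and Gu [11] obtained the factor $\sqrt{L\gamma}$ for general smooth functions with bounded negative curvature. Li, Tian, Zhang and Jadbabaie [14] placed quadratic paths between nonconvex phases in minimax problems. Zhou [6] did so for minimization, with a curvature correction ensuring that the paths reduce to the original chain. We use this technique in a vector-valued form. Zhang et al. [7] made Zhou's bound randomized, using fixed Gaussian perturbations and a schedule for disclosing hidden directions. Both devices appear here too. Their nonconvex signals are carried by unknown cubic and quartic terms, which least squares does not have.

**Matrix–vector lower bounds.** Spiked Gaussian matrices and Gaussian conditioning give lower bounds for PCA [15], and Wishart matrices give lower bounds for linear regression [16]. Chewi et al. [17] simulate adaptive queries to a rotationally invariant matrix by block Krylov data, and our treatment of the paths is a layered argument of that kind. The fact that a sparse spike can be identifiable while spectrally invisible is familiar from sparse PCA [18]. Our analysis of the spikes uses rounding followed by a union bound over transcripts, as in adaptive data analysis [19].

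## 3 Preliminaries

**Penalties.** An even function $\rho$ with $\rho(0)=0$ is *folded-concave* if:

1. on $[0,\infty)$ it is nondecreasing, concave and continuously differentiable, with $\lambda:=\rho'(0+)\in(0,\infty)$;
2. $[0,\infty)$ is a finite union of closed intervals on each of which $\rho$ is $C^3$, and its *concavity* $\gamma:=\sup(-\rho'')$ lies in $(0,\infty)$.

Examples are MCP, with $\rho'(t)=(\lambda-\gamma t)_+$, SCAD, with $\rho'(t)=(\lambda-\gamma(t-\lambda)_+)_+$, and the logarithmic penalty, with $\rho'(t)=\lambda/(1+\gamma t/\lambda)$.

Set $\partial\rho(0)=[-\lambda,\lambda]$ and $\partial\rho(t)=\{\rho'(t)\}$ for $t\ne0$. Then $\partial\rho(t)\subseteq[-\lambda,\lambda]$, and
$$
(\chi-\chi')(t-t')\ge-\gamma(t-t')^2\qquad\text{for }\chi\in\partial\rho(t),\ \chi'\in\partial\rho(t').\tag{1}
$$
A point $\beta$ is *$\epsilon$-stationary* if $\|X^\top(X\beta-y)+\chi\|\le\epsilon$ for some $\chi$ with $\chi_i\in\partial\rho(\beta_i)$ for all $i$.

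**Instances and methods.** The class $\mathcal P_\rho(L,\Delta)$ consists of the triples $(X,y,\beta^0)$, of any size, with $\|X\|^2\le L$ and $F(\beta^0)-\inf F\le\Delta$. A method is given $\rho,L,\Delta,\epsilon,y,\beta^0$. In a *query of width $b$* it chooses up to $b$ vectors to multiply by $X$ and up to $b$ vectors to multiply by $X^\top$, and it receives the exact products. Its queries and output are arbitrary measurable functions of the past and of a random seed.

**Random rotations.** We use the standard lazy sampling of a Haar orthogonal matrix $R$ (see, e.g., [20]). Suppose adaptive products have determined $R$ on a subspace $E$. Then $R$ is conditionally a uniform isometry from $E^\perp$ to $(RE)^\perp$, so further products can be generated as follows.

- To *push* $z$, that is, to compute $Rz$, send the direction of its component in $E^\perp$ to a uniform unit vector in $(RE)^\perp$. This adds $z$ to $E$.
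- To *pull* $z$, that is, to compute $R^\top z$, send the direction of its component in $(RE)^\perp$ to the normalized projection onto $E^\perp$ of a fresh standard Gaussian vector. This adds that Gaussian vector to $E$.

Nothing is sampled when the relevant component is zero.

**Primitive objects.** Let $\eta(t)=\sqrt{t\log(e/t)}$, which is increasing on $(0,1]$. Fix the absolute constants
$$
\sigma=15,\qquad c_0\in(0,\tfrac12)\ \text{ with }\ 20\sigma\eta(2c_0)\le\tfrac1{64},\qquad \kappa=400+1/c_0 .
$$
For positive integers $N,M,b$, with $N$ large, set
$$
m=N^3,\quad J=\lceil\log_4(2\kappa m)\rceil,\quad T=24bJN^4M^3,\quad k=T^7,\quad D=mk,\quad a=k^{-1/2}.\tag{2}
$$
Let $S_1,\dots,S_N\subseteq[D]$ contain each index independently with probability $1/m$. Let $G_2,\dots,G_N$ be independent $D\times D$ standard Gaussian matrices. Define the signals and *links*
$$
v_s=a\big(\mathbf 1_{S_s}-\tfrac1m\mathbf 1\big),\qquad W_s=v_sv_{s-1}^\top+\frac{\sigma}{\sqrt D}G_s .
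$$
Finally, let $\pi$ be the degree-$J$ Taylor polynomial of $(1-t)^{-1/2}$ at zero, and write $\|x\|_{(j)}=\|x\|+\|x\|_1/\sqrt j$.

**Proposition 3.1 (Primitive bounds).** *For $|t|\le1/4$,*
$$
\tfrac34\le\pi(t)^2\le\tfrac32,\qquad |1-\pi(t)^{-2}-t|\le4^{-J}.
$$
*Moreover, there is an event $\mathcal E$ of probability at least $0.99$ on which, for all $s$, we have $0.9k\le|S_s|\le1.1k$, $\|v_s\|^2\le2$, $\|W_s\|\le\kappa/4$, and*
$$
|x^\top G_sx'|\le5\sqrt D\,\eta(j/D)\,\|x\|_{(j)}\|x'\|_{(j)}\qquad\text{for all }j\in[D],\ x,x'\in\mathbb R^D.\tag{3}
$$

*Proof.* The Taylor coefficients lie in $[0,1]$, so $|\pi(t)-(1-t)^{-1/2}|\le4^{-J}/3$. Both values lie in $[0.88,1.17]$, where $u\mapsto u^{-2}$ is $3$-Lipschitz. This proves the first claim.

By Chernoff's bound, the size condition fails with probability at most $2Ne^{-k/300}$. It implies $\|v_s\|^2\le1.1+1/m$.

A $j\times j$ standard Gaussian matrix has norm above $2\sqrt j+t$ with probability at most $e^{-t^2/2}$. Take $t^2=8j\log(eD/j)$ and a union bound over $s$, $j$ and the at most $(eD/j)^{2j}$ submatrices. Except with probability $N/D$, every $j\times j$ submatrix of every $G_s$ then has norm at most $5\sqrt D\,\eta(j/D)$. The case $j=D$ gives $\|W_s\|\le2+5\sigma\le\kappa/4$.

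For (3), use the usual decomposition from compressed sensing. Sort the entries of a vector $x$ by magnitude and cut them into groups of $j$. Each group after the first has Euclidean norm at most $j^{-1/2}$ times the $\ell_1$ norm of the preceding group. The group norms therefore sum to at most $\|x\|_{(j)}$. Apply the submatrix bound to each pair of groups. ∎

## 4 Masked-Chain Hard Instance

We first build a quadratic program with sign constraints. Section 5 converts it into a regression problem.

**Why the usual chain does not apply.** In a standard lower bound, a nonlinear function acts along hidden directions $v_1,\dots,v_N$, and each direction becomes visible only after its predecessor is found. Here the nonlinearity acts on known coordinates, and the only secret is a matrix. Sparse directions interact well with a coordinatewise nonlinearity. However, one generic product with $v_sv_{s-1}^\top$ reveals $v_s$, so a noiseless chain of such matrices is exposed all at once.

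**The masked chain.** The construction has two ingredients.

- **Add noise that sparse vectors do not feel.** The Gaussian part of $W_s$ has larger norm than its signal. A method that does not know $v_{s-1}$ cannot locate $v_s$ with few products. By (3), however, the noise is negligible between sparse vectors. We arrange that every approximate KKT point is effectively sparse.
- **Put the links at the end of a rotated path.** A vector reaches the links only after crossing $M$ layers, each with its own unknown basis. This raises the largest curvature to order $M^2$, while the negative curvature stays bounded.

**Definition 4.1 (Masked chain).** Let $n=ND$, and split $x\in\mathbb R^n$ into blocks $x_1,\dots,x_N\in\mathbb R^D$. For $i\in\{0,1\}$, define symmetric matrices $A_i$ and $\Pi_i$ by
$$
x^\top A_ix=-2\sum_{\substack{2\le s\le N\\ s\equiv i\ (\mathrm{mod}\ 2)}}x_s^\top W_sx_{s-1},\qquad \Pi_i=\pi(A_i/\kappa).
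$$
The variable is $p=(x,w,z)$, where $w\in\mathbb R^n$ and $z$ consists of *layers* $z_{i,j}\in\mathbb R^n$ for $i\in\{0,1\}$ and $j\in[M]$. Its dimension is $d_0=(2M+2)n$. With the convention $z_{i,0}=x/\sqrt M$, put
$$
\begin{aligned}
q_0(x,w)&=-\langle v_1,x_1\rangle+\frac a4\langle\mathbf 1,x\rangle+\frac{\kappa}{2D}\sum_{s=1}^N\langle\mathbf 1,x_s\rangle^2+\frac\kappa2\|x+w-a\mathbf 1\|^2,\\
\Lambda_i(x,z)&=\frac{\kappa M^2}2\sum_{j=1}^M\|z_{i,j}-z_{i,j-1}\|^2+\frac{\kappa M}2\big(\|\Pi_iz_{i,M}\|^2-\|z_{i,M}\|^2\big),\\
g&=q_0+\Lambda_0+\Lambda_1 .
\end{aligned}
$$
The feasible cone is $\mathcal C=\{p:x\ge0,\ w\ge0\}$, and the starting point is $p^0=(0,a\mathbf 1,0)$. Let $R$ fix $(x,w)$ and rotate each layer by an independent Haar matrix $R_{i,j}$. The rotated instance is $g_R(p)=g(R^\top p)$.

A point $p\in\mathcal C$ is *$\epsilon$-KKT* if $\|\nabla g(p)+\nu\|\le\epsilon$ for some normal vector $\nu$ of $\mathcal C$ at $p$. Such a $\nu$ is nonpositive and is supported on the constrained coordinates where $p$ vanishes.

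**Remark 4.2 (Roles of the terms).** Minimizing $\Lambda_i$ over its layers leaves almost exactly $\frac12x^\top A_ix$. In $q_0$, the first term starts the chain and the second is an activation threshold. The third penalizes dense blocks, which could otherwise profit from the noise. The fourth caps the entries of $x$ softly at $a$. Each $A_i$ is a direct sum over disjoint pairs of blocks, so its powers cannot carry information from one link to the next.

The next two lemmas describe $g$. They hold for $g_R$ as well, with $Y$ replaced by $YR^\top$, because $R$ preserves $\mathcal C$, $x$, $w$ and $\|z\|$.

**Lemma 4.3 (Curvature).** *There is a deterministic matrix $\Sigma\succeq0$ such that the map*
$$
Yp=\big(\Sigma^{1/2}p,\ \sqrt{\kappa M}\,\Pi_0z_{0,M},\ \sqrt{\kappa M}\,\Pi_1z_{1,M}\big)
$$
*satisfies*
$$
p^\top\nabla^2g\,p=\|Yp\|^2+\|p\|^2-9\kappa\|z\|^2 .\tag{4}
$$
*On $\mathcal E$, we also have $\|\nabla^2g\|\le CM^2$, and $p^\top\nabla^2g\,p\ge\|p\|^2/9$ for all $p\in\mathcal C$.*

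*Proof.* See Appendix A.1. ∎

**Lemma 4.4 (KKT points reach the last block).** *On $\mathcal E$, every $\frac1{300}$-KKT point satisfies*
$$
\langle v_N,x_N\rangle\ge0.4,\qquad\|x_N\|^2\le CN .
$$
*Moreover, $g(p^0)-\inf_{\mathcal C}g\le CN$.*

*Proof.* See Appendix A.2. ∎

To state the hiding property, write $Y_R=YR^\top$. A *Gram method with $Q$ queries* is a randomized procedure with the following access. At the start it receives $v_1$ and $bQ$ pairs $(\zeta,Y_R^\top\zeta)$, where the vectors $\zeta$ are independent standard Gaussians. In each query it chooses up to $b$ vectors $p$ and receives $Y_R^\top Y_Rp$. The initial pairs will be used to simulate products with $X^\top$.

**Lemma 4.5 (The last block stays hidden).** *The output $p=(x,w,z)$ of any Gram method with $Q\le(N-4)M$ queries satisfies*
$$
\langle v_N,x_N\rangle^2\le T^{-3}\|x_N\|^2
$$
*with probability at least $0.98$. Here the instance is not conditioned on $\mathcal E$.*

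*Proof.* See Appendix A.3. ∎

## 5 Main Results

**Theorem 5.1 (Lower bound for folded-concave least squares).** *There are absolute constants $c,C>0$ with the following property. Let $\rho$ be any folded-concave penalty with concavity $\gamma$. Let $L\ge C\gamma$, $\Delta>0$, $0<\epsilon\le c\sqrt{\gamma\Delta}$ and $b\in\mathbb N$. Then there is a distribution on $\mathcal P_\rho(L,\Delta)$ under which every randomized method making at most*
$$
c\,\sqrt{L\gamma}\;\Delta\,\epsilon^{-2}
$$
*queries of width $b$ outputs an $\epsilon$-stationary point with probability at most $1/10$.*

*The designs have $d$ columns and at most $3d$ rows, and they satisfy $X^\top X\succeq c\gamma I$. For fixed $\rho,L,\Delta$, we have $d=O((b/\epsilon)^C)$.*

**Remark 5.2 (Matching upper bound).** Consider a convex term plus a function with $L$-Lipschitz gradient and curvature at least $-\gamma$, where $\gamma\le L$. By [5, Eq. (6)], an $\epsilon$-stationary point can be found in
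$$
O\Big(\sqrt{L\gamma}\,\Delta\epsilon^{-2}+\sqrt{L/\gamma}\,\max\{1,\log(L/\gamma)\}\Big)
$$
composite gradient iterations. This applies to $F$ with the convex term $\lambda\|\beta\|_1$, and each gradient costs two products. The complexity is therefore $\Theta(\sqrt{L\gamma}\,\Delta\epsilon^{-2})$ whenever $L\ge C\gamma$ and $\gamma\Delta/\epsilon^2\ge C\log(L/\gamma)$.

**Remark 5.3 (Curvature of the design).** If $X^\top X\succeq2\gamma I$, then $F$ is strongly convex and the cost is logarithmic in $1/\epsilon$. The hard designs miss this condition by only an absolute constant factor.

**Remark 5.4 (Quadratic programs).** By (4), the value and gradient of $g_R$ can be computed from a Gram answer and $v_1$. Lemmas 4.3–4.5 and the rescaling below thus give the same lower bound for finding $\epsilon$-KKT points of quadratics with Hessian between $-\gamma I$ and $LI$, under sign constraints on a known set of coordinates.

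We now specify the regression instance. Replacing $F$ by $\beta\mapsto F(\mu_2\beta)/(\mu_1\mu_2^2)$ gives another folded-concave least squares problem. It divides $L$ and $\gamma$ by $\mu_1$, $\epsilon$ by $\mu_1\mu_2$, and $\Delta$ by $\mu_1\mu_2^2$. The ratios $L/\gamma$ and $\gamma\Delta/\epsilon^2$ do not change, so we may fix $\gamma$ and $\epsilon$ at convenient values.

**Condition 5.5 (Calibrated parameters).** Assume $\gamma=9\kappa+\frac1{50}$ and $\epsilon=\frac1{900}$. For a large absolute constant $C_1\ge2\gamma$, set
$$
N=\lfloor\Delta/C_1\rfloor,\qquad M=\lfloor\sqrt{L/C_1}\rfloor,\qquad\theta=(50\gamma)^{-1/2}.
$$
Under the hypotheses of Theorem 5.1, $N$ is large and $M\ge1$.

Choose $t_*>0$ inside a $C^3$ piece of $\rho$ with $\gamma_*:=-\rho''(t_*)\ge9\kappa$, and let $\gamma_0=-\rho''(0+)\in[0,\gamma]$. Choose $\delta_0,B_3>0$ so that $\rho$ is $C^3$, with $|\rho'''|\le B_3$, on $[0,\delta_0]$ and on $[t_*-\delta_0,t_*+\delta_0]$. Set
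$$
r_0=3\kappa N^2,\quad r_1=11r_0,\quad n_2=\big\lceil\max\{r_1/\delta_0,\ B_3r_1^3/\epsilon\}^2\big\rceil,\quad r_2=2r_0+4\lambda\sqrt{n_2d_0}.
$$
Let $n_1$ be the least integer with $n_1\ge n_2$ and $\lambda\theta\sqrt{n_1}>r_0+Lr_2$.

Give each constrained coordinate of $p$ a group of $n_1$ regression coefficients, and each free coordinate a group of $n_2$. Define a linear map $V$ and vectors $\bar\beta,\bar\chi$ by their common value on the group of coordinate $l$:

| | $Vp$ | $\bar\beta$ | $\bar\chi$ |
|---|---|---|---|
| $l$ constrained | $\theta p_l/\sqrt{n_1}$ | $0$ | $\lambda$ |
| $l$ free | $p_l/\sqrt{n_2}$ | $t_*$ | $\rho'(t_*)$ |

The range of $V$ consists of the vectors that are constant on each group. We have $\|V\|=1$, and the pseudoinverse has norm $\|V^+\|=1/\theta$. Write $\beta=\bar\beta+Vp+\beta^\perp$, where $p=V^+(\beta-\bar\beta)$, and define
$$
\ell(\beta)=g_R(p)+\frac{\gamma_0\theta^2}2\|(x,w)\|^2+\frac{\gamma_*}2\|z\|^2+\frac L2\|\beta^\perp\|^2-\langle\bar\chi,\beta\rangle .\tag{5}
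$$
By (4) and $\gamma_*\ge9\kappa$, the quadratic $\ell(\beta)-\frac12\|Y_Rp\|^2$ is strongly convex, and its only random parameter is $v_1$. Write it as $\frac12\|X_1\beta-y_1\|^2$ plus a constant, with $X_1$ the square root of its Hessian. With an independent Haar matrix $U$, the instance is
$$
X_0=\begin{pmatrix}Y_RV^+\\X_1\end{pmatrix},\quad y_0=\begin{pmatrix}Y_RV^+\bar\beta\\y_1\end{pmatrix},\quad X=UX_0,\quad y=Uy_0,\quad\beta^0=\bar\beta+Vp^0 .
$$
Thus $\frac12\|X\beta-y\|^2$ equals $\ell(\beta)$ up to a constant.

For any $\beta$, let
$$
\beta^+=\operatorname{prox}_{\rho/L}\big(\beta-\nabla\ell(\beta)/L\big),
$$
with the proximal map applied coordinatewise. Since $L\ge2\gamma$, inequality (1) shows that this map, $(I+\partial\rho/L)^{-1}$, is single-valued and $2$-Lipschitz.

**Lemma 5.6 (The calibrated instance).** *On $\mathcal E$, the instance belongs to $\mathcal P_\rho(L,\Delta)$ and satisfies $X^\top X\succeq I$. If $\beta$ is $\epsilon$-stationary, then $V^+(\beta^+-\bar\beta)$ is a $3\epsilon$-KKT point of $g_R$.*

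*Proof.* See Appendix B.1. ∎

**Lemma 5.7 (Oracle reduction).** *A method that makes $Q$ queries of width $b$ to this instance and outputs $\beta$ can be simulated by a Gram method that makes $Q+2$ queries and outputs $V^+(\beta^+-\bar\beta)$.*

*Proof.* See Appendix B.2. ∎

*Proof of Theorem 5.1.* Take the calibrated instance conditioned on $\mathcal E$. Consider a method with at most $NM/2$ queries, and run it first on the unconditioned instance. Lemma 5.7 turns it into a Gram method with at most $(N-4)M$ queries.

Suppose that $\mathcal E$ holds and the method succeeds. By Lemmas 5.6 and 4.4, the Gram method's output satisfies
$$
\langle v_N,x_N\rangle^2\ge0.16>CNT^{-3}\ge T^{-3}\|x_N\|^2 .
$$
By Lemma 4.5 this has probability at most $0.02$. The success probability conditioned on $\mathcal E$ is therefore at most $0.02/0.99<1/10$.

In the original units, $N\ge c\gamma\Delta/\epsilon^2$ and $M\ge c\sqrt{L/\gamma}$, which gives the query bound. The inequality $X^\top X\succeq I$ becomes $X^\top X\succeq c\gamma I$.

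The design has $d\le n_1d_0$ columns and $d_0+2n+d\le3d$ rows. Choose $t_*,\delta_0,B_3$ once for the original penalty. Rescaling multiplies these quantities and $\lambda$ by fixed powers of $\epsilon$ and $\gamma$. Hence (2) and Condition 5.5 give $d=O((b/\epsilon)^C)$ for fixed $\rho,L,\Delta$. ∎

## 6 Conclusion

For every folded-concave penalty, $L\ge C\gamma$ and small $\epsilon$, the dimension-free matrix–vector complexity of penalized least squares is $\Theta(\sqrt{L\gamma}\,\Delta\epsilon^{-2})$. A general-purpose accelerated proximal method is therefore optimal for SCAD and MCP regression, even among randomized methods with batched products.

The result has three limitations. The starting point is part of the instance, as it is in the upper bound, and it is not the origin. The dimension is a polynomial of high degree. Finally, the model charges a full product for reading one row or column, so it does not determine the arithmetic cost of coordinate or row-sampling methods.

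# Appendix

## A Proofs for the Masked-Chain Construction

### A.1 Proof of Lemma 4.3

Write $z_i=(z_{i,1},\dots,z_{i,M})$ and $\mathcal D_i=M^2\sum_{j=1}^M\|z_{i,j}-z_{i,j-1}\|^2$.

**Sum of squares.** One of the last $\lceil M/4\rceil$ layers has norm at most $2\|z_i\|/\sqrt M$. By Cauchy–Schwarz, its distance from $z_{i,M}$ is at most $\sqrt{\mathcal D_i/(4M)}$. Likewise, some layer has norm at most $\|z_i\|/\sqrt M$, and its distance from $z_{i,0}$ is at most $\sqrt{\mathcal D_i/M}$. Hence
$$
M\|z_{i,M}\|^2\le8\|z_i\|^2+\tfrac12\mathcal D_i,\qquad\|x\|^2\le2\|z_i\|^2+2\mathcal D_i .
$$
Together these give $\mathcal D_i-M\|z_{i,M}\|^2\ge\frac14\|x\|^2-\frac{17}2\|z_i\|^2$. The deterministic quadratic form
$$
p^\top\nabla^2g\,p+9\kappa\|z\|^2-\kappa M\sum_i\|\Pi_iz_{i,M}\|^2
$$
is therefore at least
$$
\kappa\big(\|x+w\|^2+\tfrac12\|x\|^2+\tfrac12\|z\|^2\big)\ge\tfrac\kappa6\|p\|^2\ge\|p\|^2 .
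$$
Subtracting $\|p\|^2$ from this form defines $\Sigma\succeq0$ and proves (4).

**Eliminating the paths.** From now on assume $\mathcal E$. Since $A_i$ is a direct sum over links, $\|A_i\|\le\kappa/4$, and so $\frac34I\preceq\Pi_i^2\preceq\frac32I$. The bound $\|\nabla^2g\|\le CM^2$ now follows from the definition of $g$.

When $x=0$, every layer satisfies $M\|z_{i,j}\|^2\le\mathcal D_i$. In that case $2\Lambda_i\ge\frac34\kappa\mathcal D_i\ge\|z_i\|^2$. Thus the Hessian $H_z$ of $g$ in $z$ satisfies $H_z\succeq I$.

For fixed $x$ and $\hat z=\sqrt Mz_{i,M}$, the best intermediate layers interpolate linearly. They leave the value
$$
\tfrac\kappa2\|\hat z-x\|^2+\tfrac\kappa2\hat z^\top(\Pi_i^2-I)\hat z .
$$
This is minimized at $\hat z=\Pi_i^{-2}x$, where it equals $\frac\kappa2x^\top(I-\Pi_i^{-2})x$. Each minimizing layer has norm at most $\frac43\|x\|/\sqrt M$, so the minimizer is $z=Zx$ for a matrix with $\|Z\|\le2$. Put $\tilde A=\kappa\sum_i(I-\Pi_i^{-2})$ and $q=q_0+\frac12x^\top\tilde Ax$. By Proposition 3.1 and the choice of $J$,
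$$
g(p)=q(x,w)+\tfrac12(z-Zx)^\top H_z(z-Zx),\qquad\|\tilde A-A_0-A_1\|\le1/m .\tag{6}
$$

**Curvature on the cone.** Let $\bar A$ be the symmetric matrix with $x^\top\bar Ax=x^\top\tilde Ax+\frac\kappa D\sum_s\langle\mathbf 1,x_s\rangle^2$. Let $S\subseteq[n]$ be the union of the sets $S_s$, each placed in its own block. We claim that
$$
x^\top\bar Ax\ge-\tfrac1{32}\|x\|^2-3\|x_S\|^2\qquad\text{for }x\ge0.\tag{7}
$$
Apply (3) with $j=\lceil c_0D\rceil\le2c_0D$. The Gaussian part of $x^\top(A_0+A_1)x$ has absolute value at most
$$
20\sigma\eta(2c_0)\sum_s\Big(\|x_s\|^2+\frac{\|x_s\|_1^2}{c_0D}\Big)\le\frac{\|x\|^2}{64}+\frac1{c_0D}\sum_s\|x_s\|_1^2 .
$$
For the signal part, write
$$
u_s=\langle v_s,x_s\rangle=\bar u_s-\frac am\|x_s\|_1,\qquad\bar u_s=a\langle\mathbf 1_{S_s},x_s\rangle\ge0 .\tag{8}
$$
Since $u_s$ is a difference of nonnegative numbers, its square is at most the sum of their squares. Therefore
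$$
2\sum_{s\ge2}u_su_{s-1}\le2\sum_su_s^2\le2.2\|x_S\|^2+\frac2D\sum_s\|x_s\|_1^2 .
$$
Now (7) follows from (6), $1/m\le1/64$ and $\kappa\ge2+1/c_0$.

For $x,w\ge0$, the Hessian form of $q$ satisfies
$$
x^\top\bar Ax+\kappa\|x+w\|^2\ge(\kappa-4)\|x\|^2+\kappa\|w\|^2\ge\|(x,w)\|^2 .
$$
By (6) and $\|Z\|\le2$, every $p\in\mathcal C$ then satisfies $p^\top\nabla^2g\,p\ge\|(x,w)\|^2+\|z-Zx\|^2\ge\|p\|^2/9$. ∎

### A.2 Proof of Lemma 4.4

Let $p$ be a $\frac1{300}$-KKT point.

**Reduction to $x$.** By (6), $\nabla_xq=\nabla_xg+Z^\top\nabla_zg$. So $(x,w)$ has a KKT residual $(e_x,e_w)$ for $q$ of norm at most $\frac1{100}$. Coordinatewise,
$$
\kappa\,|(x+w-a)-(x-a)_+|\le|e_w| .
$$
Indeed, where $w>0$ we have $\kappa(x+w-a)=e_w$ and $0\le(x-a)_+\le(x+w-a)_+$. Where $w=0$ we have $\kappa(x-a)\ge e_w$.

Consequently the vector
$$
f=\bar Ax-(v_1,0,\dots,0)+\tfrac a4\mathbf 1+\kappa(x-a\mathbf 1)_+
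$$
satisfies
$$
\|f+\nu\|\le\tfrac1{50}\quad\text{for some }\nu\le0\text{ with }\langle\nu,x\rangle=0.\tag{9}
$$

**Effective sparsity.** For $t\ge0$, the cases $t\le2a$ and $t>2a$ both give
$$
\tfrac a8t+\kappa t(t-a)_+\ge\tfrac1{16}t^2+3(t^2-4a^2)_+ .
$$
Take the inner product of $f+\nu$ with $x$. Using this inequality, (7), (9) and $12a^2|S|\le14N$, we obtain
$$
\tfrac1{32}\|x\|^2+\tfrac a8\|x\|_1\le14N+2\|x\| .
$$
Hence
$$
\|x\|^2\le CN,\qquad a\|x\|_1\le CN.\tag{10}
$$
In particular, $|u_s-\bar u_s|\le CN/m$ in (8).

**Propagation.** Set $u_0=\bar u_0=1$ and $u_{N+1}=0$. We prove $\bar u_s\ge\frac12$ by induction on $s$.

Assume $\bar u_{s-1}\ge\frac12$. Let $\delta\in\mathbb R^D$ equal $(a\mathbf 1-x_s)_+$ on $S_s$ and zero elsewhere, and let $\varrho=a\|\delta\|_1$. Then $\varrho\le1.1$ and $\|\delta\|\le1.1$. Also $\langle\delta,v_s\rangle=(1-\frac1m)\varrho$, and $\delta$ is orthogonal to $(x_s-a\mathbf 1)_+$. Therefore
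$$
\langle\delta,f_s\rangle=-\big(1-\tfrac1m\big)(u_{s-1}+u_{s+1})\varrho+\tfrac14\varrho+\mathrm{err}.
$$
The error has three parts, each bounded using (10):

- The Gaussian parts of the adjacent links contribute at most $CN\eta(1/m)$, by (3) with $j=k$.
- The density term contributes $\frac\kappa D\|\delta\|_1\|x_s\|_1\le CN/m$.
- The matrix $\tilde A-A_0-A_1$ contributes at most $C\sqrt N/m$.

Since $u_{s-1}+u_{s+1}\ge\frac12-CN/m$, we get $\langle\delta,f_s\rangle\le-\varrho/4+CN\eta(1/m)$. On the other hand, $\delta\ge0$ and (9) give $\langle\delta,f_s\rangle\ge-1.1/50$. As $N\eta(N^{-3})\to0$, it follows that $\varrho\le0.4$ for large $N$. Thus
$$
\bar u_s\ge a^2|S_s|-\varrho\ge\tfrac12 .
$$
This completes the induction and gives $u_N\ge\frac12-CN/m\ge0.4$.

**Gap.** By Lemma 4.3, $g$ is coercive on $\mathcal C$. It therefore has a minimizer there, which is a KKT point and satisfies (10). At that point,
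$$
g\ge q\ge\tfrac12x^\top\tilde Ax-\langle v_1,x_1\rangle\ge-CN .
$$
Finally, $g(p^0)=0$. ∎

### A.3 Proof of Lemma 4.5

We first analyze a game with Gaussian observations. We then reduce rounds of Krylov queries to this game, and Gram methods to rounds of Krylov queries.

Let $\xi_s=\sqrt D\,v_s=\sqrt m(\mathbf 1_{S_s}-\frac1m\mathbf 1)$. In the *observation game*, a randomized player has two kinds of move.

- It may *open* block $s$, and is then told $\xi_s$.
- It may *probe* an unopened block $s$ with a unit vector $e$ orthogonal to its earlier probes of that block. Let $\alpha=\langle\xi_s,e\rangle$. For each $s'\in\{s-1,s+1\}\cap[N]$, the player receives
$$
\frac{\alpha}{\sigma\sqrt D}\,\xi_{s'}+\omega,\tag{11}
$$
with a fresh $\omega\sim\mathcal N(0,I_D)$.

A block *overflows* if the sum of $\alpha^2$ over its probes exceeds $T^4$.

**Lemma A.1 (No overflow).** *A player making at most $T$ probes causes an overflow with probability at most $0.02$.*

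*Proof.* **Rounding.** In (11), round $\alpha$ toward zero to a multiple of $T^{-2}$. Since $\|\xi_{s'}\|\le\sqrt{mD}$ and $m\le T$, each mean moves by at most $T^{-3/2}$. There are at most $2T$ observations. The exact and rounded games can thus be coupled to agree except with probability $2T^{-1/2}\le0.01$. We analyze the rounded game, with overflow still defined by the exact values of $\alpha$.

**Scripts.** A *script* is a list $(s_1,\alpha_1),\dots,(s_{l-1},\alpha_{l-1}),s_l$ with $l\le T$, $s_i\in[N]$ and $\alpha_i\in T^{-2}\mathbb Z$, such that $\sum_{i<l:\,s_i=s}\alpha_i^2\le T^4$ for every $s$. There are at most $(3T^5)^T$ scripts.

The *scripted run* uses the same signals, noise and seed as the rounded game, but it answers probe $i$ with the coefficient $\alpha_i$. It stops when probe $l$ is named. It is aborted if the probed blocks depart from the script or if block $s_l$ is opened.

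Suppose the first overflow in the rounded game occurs at probe $l$. The probed blocks and the earlier rounded coefficients form a script, and its run coincides with the game up to that probe. It therefore suffices to fix a script, put $s=s_l$, and bound the probability that its run completes with $\|P\xi_s\|>T^2$. Here $P$ projects onto the span of that run's probes of block $s$.

**The posterior under a script.** The scripted run depends on $\xi_s$ only through the observations
$$
o_i=c_i\xi_s+\omega_i,\qquad c_i=\frac{\alpha_i}{\sigma\sqrt D},\qquad i<l,\ s_i=s\pm1 .
$$
The coefficients $c_i$ are deterministic, and $\tau:=\sum_ic_i^2\le2T^4/(\sigma^2D)$. In particular, $m\tau\le T^{-3}/100$.

Let $\mathcal G$ be generated by these observations, the other signals, the other noise vectors and the seed. The run is $\mathcal G$-measurable. Given $\mathcal G$, the coordinates of $\xi_s$ are independent.

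Write $\sum_ic_io_i=\tau\xi_s+\sqrt\tau\,\omega$, where $\omega$ is standard Gaussian. By Bayes' rule, the observations multiply the odds of $j\in S_s$ by $e^{\varphi_j}$, where
$$
\varphi_j=\sqrt m\Big(\sum_ic_io_i\Big)_j-\frac{\tau(m-2)}2=\sqrt{m\tau}\,\omega_j+m\tau\big(\mathbf 1_{\{j\in S_s\}}-\tfrac12\big).
$$
The posterior probability of $j\in S_s$ is $e^{\varphi_j}/(m-1+e^{\varphi_j})$. It differs from $1/m$ by at most $|e^{\varphi_j}-1|/m$.

Except with probability $e^{-D/2}+2De^{-T^2/2}$, we have $\|\omega\|\le2\sqrt D$ and $\|\omega\|_\infty\le T$. Then $|\varphi_j|\le1$ for all $j$, and the posterior mean $\mu=\mathbb E[\xi_s\mid\mathcal G]$ satisfies
$$
\|\mu\|\le\frac2{\sqrt m}\|\varphi\|\le5\sqrt{\tau D}\le\frac{5\sqrt2}{15}T^2\le\frac{T^2}2 .
$$

**Concentration.** If $\|\mu\|\le T^2/2$ and $\|P\xi_s\|>T^2$, then one of the at most $T$ orthonormal probes $e$ satisfies $\langle e,\xi_s-\mu\rangle^2>T^3/4$. Each coordinate of $\xi_s$ lies in an interval of length $\sqrt m$. Conditionally on $\mathcal G$, Hoeffding's inequality bounds the probability for one probe by $2e^{-T^3/(2m)}\le2e^{-T^2/2}$.

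Since $D\le T^8$, each script contributes at most $5T^8e^{-T^2/2}$. The sum over all scripts is at most $0.01$ for large $T$. ∎

In a *Krylov round*, a player submits up to $B=6bNM^2$ vectors $u\in\mathbb R^n$. For each of them it receives $A_i^lu$ for $i\in\{0,1\}$ and $1\le l\le h$, where $h=2JNM$. Note that $T=2N^2Bh$.

**Lemma A.2 (One link per round).** *Suppose a randomized player knows $v_1$ and uses at most $N-2$ Krylov rounds. With probability at least $0.98$, every submitted vector $u$ satisfies $\langle v_N,u_N\rangle^2\le T^{-3}\|u_N\|^2$, where $u_N$ is its last block.*

*Proof.* We simulate the player in the observation game. At the start of round $t$, blocks $1,\dots,t$ are open and $W_2,\dots,W_t$ have been sampled completely. Call link $s$ *active* in this round if $s\ge t+2$.

Let $P_s$ project onto the span of the probes of block $s$. For each active link we keep $W_sP_{s-1}$ and $P_sW_s$. By Gaussian conditioning, given the signals and the history, the matrices $(I-P_s)G_s(I-P_{s-1})$ are distributed as the same projections of independent fresh Gaussian matrices.

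Consider a new probe $e$ of block $s-1$, with link $s$ active. The vector $P_sW_se$ is already known. The remainder has the conditional law of
$$
\frac\sigma{\sqrt D}(I-P_s)\Big(\frac{\langle\xi_{s-1},e\rangle}{\sigma\sqrt D}\,\xi_s+\omega\Big),
$$
so observation (11) supplies it. Products with $W_s^\top$ are symmetric. Each probe updates every active link adjacent to its block. To multiply an arbitrary vector by an active link, we probe its normalized component orthogonal to the earlier probes, if that component is nonzero.

Since $A_i$ is a direct sum, the part of $A_i^lu$ on one link depends only on $u$ and that link. We can therefore compute all of the round's products on active links first. This probes only blocks $t+1,\dots,N$, which are unopened.

We then open block $t+1$. Knowing $\xi_t$ and $\xi_{t+1}$, we sample the part of $W_{t+1}$ that was not observed while that link was active. All products on links $2,\dots,t+1$ can now be computed directly, which completes the round.

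Each product with $A_i$ uses at most $N$ probes, so there are at most $2N^2Bh=T$ probes in total. Link $N$ is active in every round. Hence each submitted $u_N$ lies in the span of the probes of block $N$. If there is no overflow, then
$$
\langle v_N,u_N\rangle^2\le\frac{T^4}D\|u_N\|^2\le T^{-3}\|u_N\|^2 .
$$
Lemma A.1 finishes the proof. ∎

*Proof of Lemma 4.5.* We simulate the Gram method with $N-2$ Krylov rounds. The rotations $R_{i,j}$ are sampled lazily. Let $E_{i,j}$ be the subspace on which $R_{i,j}$ is currently determined.

**Preparation.** Draw in advance the at most $2MbQ$ Gaussian vectors needed for pulls. Also draw the $bQ$ vectors $\zeta=(\zeta',\zeta_0,\zeta_1)$, split according to the three components of $Y$. Let $\Gamma\subset\mathbb R^n$ consist of the Gaussian vectors for pulls, the layers of each $\Sigma^{1/2}\zeta'$, and all the vectors $\zeta_0,\zeta_1$. Then $|\Gamma|\le bQ(4M+2)\le B$.

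Submit $\Gamma$ in the first round. After every $M$ queries of the Gram method, use one round to submit the $x$-components of those queries.

Define $\mathcal K_i(t,r)$ as the span of the vectors $A_i^lu$ with $0\le l\le r$, where $u$ ranges over $\Gamma$ and the $x$-components of the first $t$ queries. For $t\le0$, only $\Gamma$ is used. We show by induction that the answers can be computed and that, after query $t$,
$$
E_{i,j}\subseteq\mathcal K_i\big(t-j+1,\ 2J(t+1)\big).\tag{12}
$$

**Initial information.** The vector $Y^\top\zeta$ equals $\Sigma^{1/2}\zeta'$, plus $\sqrt{\kappa M}\,\Pi_i\zeta_i$ in layer $(i,M)$ for each $i$. It is computable from the first round, and its layer $(i,j)$ lies in $\mathcal K_i(0,J)$. Pushing the layers produces $Y_R^\top\zeta$ and establishes (12) for $t=0$.

**Query $t$.** Pull the layers of each queried vector. By induction, the unrotated layers satisfy
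$$
z_{i,j}\in\mathcal K_i(t-j,\,2Jt).
$$
This also holds for $j=0$, because $z_{i,0}=x/\sqrt M$.

By (4), layer $(i,j)$ of $Y^\top Yp$ is a known linear combination of $z_{i,j}$, its neighbours on the path and, when $j=M$, the vector $\Pi_i^2z_{i,M}$. The $x$- and $w$-components are known linear functions of $x,w,z_{0,1},z_{1,1}$.

The only term that requires the links is $\Pi_i^2z_{i,M}$. We have $z_{i,M}\in\mathcal K_i(t-M,2Jt)$, and the $x$-components of the first $t-M$ queries have already been submitted. The polynomial $\pi^2$ has degree $2J$, and $2J(t+1)\le h$. So this term is a computable linear combination of Krylov answers already received.

Layer $(i,j)$ of the answer lies in $\mathcal K_i(t-j+1,2J(t+1))$. Pushing the layers therefore gives the answer and preserves (12).

**Conclusion.** The simulated method sees exactly the products generated by lazy sampling, and these do not depend on Gaussian vectors reserved for later pulls. Its joint law with the signals is therefore correct. Submit the $x$-component of its output in one final round. The number of rounds is at most $2+Q/M\le N-2$, so Lemma A.2 applies. ∎

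## B Proofs of the Main Results

### B.1 Proof of Lemma 5.6

Assume $\mathcal E$. Since $\|a\mathbf 1\|=\sqrt{Nm}=N^2$, we have $\|\nabla g_R(0)\|+1\le r_0$ and $\|p^0\|\le r_0$.

**The design.** The Hessian of $\ell$ equals $LI$ on the orthogonal complement of the range of $V$. On that range, it is at least $I$, by (4) and $\|V\|=1$. It is at most $(CM^2+\gamma)\theta^{-2}I\preceq LI$ there, provided $C_1$ is large. Thus $I\preceq X^\top X\preceq LI$. The same choice of $C_1$ gives $\|\nabla^2g_R\|\le L$.

**Passing to the range of $V$.** Let $\beta$ be $\epsilon$-stationary, with subgradient $\chi$. Then $\beta=\operatorname{prox}_{\rho/L}(\beta+\chi/L)$, so $L\|\beta-\beta^+\|\le2\epsilon$. The optimality condition for $\beta^+$ gives it the residual $(LI-X^\top X)(\beta-\beta^+)$. Hence $\beta^+$ is $2\epsilon$-stationary.

By (5), the vector $\beta-\nabla\ell(\beta)/L$ is constant on each group, and so is $\beta^+$. Write $\beta^+=\bar\beta+Vp$ and apply $V^\top$ to its residual. This gives
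$$
\|\nabla g_R(p)+\psi\|\le2\epsilon,\tag{13}
$$
where
$$
\psi_l=\begin{cases}
\theta\sqrt{n_1}\,(\chi_l-\lambda)+\gamma_0\theta^2p_l, & \chi_l\in\partial\rho(\theta p_l/\sqrt{n_1}),\quad l\text{ constrained},\\[2pt]
\sqrt{n_2}\,(\chi_l-\rho'(t_*))+\gamma_*p_l, & \chi_l\in\partial\rho(t_*+p_l/\sqrt{n_2}),\quad l\text{ free}.
\end{cases}
$$
Here $\chi_l$ is the average over group $l$ of the subgradients at $\beta^+$. By (1), $\gamma\theta^2=\frac1{50}$ and $\gamma-\gamma_*\le\frac1{50}$, we have
$$
\psi_lp_l\ge-p_l^2/50\qquad\text{for every }l.\tag{14}
$$

**A coarse bound.** For free $l$, the bound $|\chi_l-\rho'(t_*)|\le2\lambda$ gives $\psi_lp_l\ge9\kappa p_l^2-2\lambda\sqrt{n_2}\,|p_l|$. Take the inner product of the vector in (13) with $p$. Use (4), this inequality on the free coordinates, and (14) on the others. We obtain
$$
0.98\|p\|^2\le\big(r_0+2\lambda\sqrt{n_2d_0}\big)\|p\| ,
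$$
so $\|p\|\le r_2$.

**Feasibility.** By (13) and the coarse bound, $|\psi_l|\le r_0+Lr_2<\lambda\theta\sqrt{n_1}$ for all $l$. If a constrained coordinate were negative, we would have $\chi_l\le0$ and hence $\psi_l\le-\lambda\theta\sqrt{n_1}$. Therefore $p\in\mathcal C$.

**A fine bound.** Take the inner product with $p$ again, now using (14) and the bound on $\mathcal C$ from Lemma 4.3. This gives $(\frac19-\frac1{50})\|p\|\le r_0$, so $\|p\|\le r_1$.

**The KKT condition.** On a constrained coordinate with $p_l=0$, we have $\psi_l\le0$. These entries form a normal vector of $\mathcal C$ at $p$.

On every other coordinate, the argument of $\partial\rho$ lies in $(0,\delta_0]$ or in $[t_*-\delta_0,t_*+\delta_0]$, by the choice of $n_2$. Taylor's theorem gives $|\psi_l|\le B_3p_l^2/\sqrt{n_2}$. These entries have total Euclidean norm at most $B_3r_1^2/\sqrt{n_2}\le\epsilon$. By (13), $p$ is a $3\epsilon$-KKT point of $g_R$.

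**Initial gap.** Let $p\in\mathcal C$ with $\|p\|\le r_1$. The extra terms in (5) cancel the linear and quadratic Taylor terms of the penalty at $\bar\beta$. Thus $F(\bar\beta+Vp)-g_R(p)$ differs from a fixed constant by at most $B_3r_1^3/\sqrt{n_2}\le1$.

The function $F$ is coercive, so it has a global minimizer $\beta^\star$. This point is $0$-stationary and therefore satisfies $(\beta^\star)^+=\beta^\star$. By the preceding steps, it equals $\bar\beta+Vp$ for some $p\in\mathcal C$ with $\|p\|\le r_1$. Lemma 4.4 now gives
$$
F(\beta^0)-\inf F\le g_R(p^0)-\inf_{\mathcal C}g_R+2\le CN\le\Delta ,
$$
provided $C_1$ is large. ∎

### B.2 Proof of Lemma 5.7

Sample $U$ lazily. The response $y$ is obtained by pushing $y_0$, and a product $X\beta$ by pushing $X_0\beta$. A product $X^\top r$ is obtained by pulling $r$ and then applying $X_0^\top$. For the Gaussian vector in each pull, use one of the supplied vectors $\zeta$, extended by independent Gaussian entries on the rows of $X_1$.

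Make one Gram query at $V^+\bar\beta$. For each query of the original method, make one Gram query at the corresponding vectors $V^+\beta$. Every unrotated vector that occurs in the simulation then has the form
$$
\Big(Y_Rp+\sum_jc_j\zeta^{(j)},\ \ r'\Big),
$$
where $p$ is a known combination of Gram queries, the $\zeta^{(j)}$ are the supplied vectors, and $c_j$ and $r'$ are known.

The inner product of two such vectors can be computed from the Gram answers and the pairs $(\zeta,Y_R^\top\zeta)$. So can the image of such a vector under $X_0^\top$. Lazy sampling of $U$ needs only inner products and linear combinations of these vectors, so the simulation is exact.

One last Gram query gives $\nabla\ell(\beta)=X_0^\top(X_0\beta-y_0)$ at the output $\beta$. This determines $\beta^+$, and hence $V^+(\beta^+-\bar\beta)$. ∎
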